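\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mpas}{m^{\mathrm{pas}}_{\eps,\delta}}
\newcommand{\mdp}{m^{\mathrm{DP}}_{\eps,\delta}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Machine Unlearning for Free:\\ Beating the Group Privacy Bound, and by How Much}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sufficiently private learner can answer deletion requests by leaving its model unchanged. Huang and Canonne showed that, for the hardest Lipschitz convex loss, the best way to build such a learner is to train with record-level differential privacy (DP) and apply group privacy. We show that for other losses this recipe is polynomially suboptimal, with no assumption on the data distribution. We construct a linear loss for which a learner that never updates can unlearn $\tilde\Omega(\eps\alpha n)$ of its $n$ records at excess risk $\alpha$, while the recipe cannot exceed $O(\sqrt{\eps}\,\alpha^{3/2}n)$. For constant $\eps$ and $\alpha\approx n^{-1/2}$, this is about $n^{1/2}$ deletions against $n^{1/4}$. We also prove three converses to group privacy, valid for all bounded losses. They show that a separation requires $\delta>0$, that it is at most polynomial in $\eps/\alpha$, and that our quadratic gap is the largest possible when record-level privacy is measured in total variation.
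\end{abstract}

\section{Introduction}

An organization that trains a model on personal data may owe two things to the people who supplied it. The first is that the model reveal little about any one of them, which is usually formalized as \emph{differential privacy} (DP)~\cite{DMNS}. The second is that they be able to withdraw their data later, which is the subject of \emph{machine unlearning}~\cite{CY}. In the formulation of Sekhari, Acharya, Kamath, and Suresh~\cite{SAKS}, the model obtained by training on $S$ and then deleting $U\subseteq S$ must be $(\eps,\delta)$-indistinguishable from a model trained on $S\setminus U$. The \emph{deletion capacity} is the largest $|U|$ that can be supported at excess population risk $\alpha$.

The first guarantee can supply the second. By group privacy, a learner that is $(\eps/m,\delta/m)$-DP hides any $m$ records with parameters about $(\eps,\delta)$, so it may ignore up to $m$ deletion requests. We call unlearning that leaves the model unchanged \emph{passive}. It needs no computation at deletion time and no stored information about the data.

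Huang and Canonne~\cite{HC} showed that record-level privacy followed by group privacy gives deletion capacity $\Omega(\eps\alpha n/\sqrt{d\log(1/\delta)})$ for Lipschitz convex losses in dimension $d$. They also showed that no passive algorithm does better for the linear loss on the Euclidean ball. They describe the key step of that proof as a converse to group privacy for their particular loss, attribute it to linearity, and remark that such a converse is false in general.

Their theorem concerns the hardest loss in a class, whereas a user has one loss to minimize. This leads to our question: \emph{for a given loss, is record-level DP followed by group privacy always the best way to unlearn passively? If not, how much can it lose?}

We work in the setting of~\cite{HC}. Unlearning must hold for every dataset and every deletion set, and accuracy must hold for every distribution. The last requirement is what makes a separation difficult. It includes distributions whose samples repeat each record about $m$ times, and on those a group behaves like a single record.

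\subsection{Our contributions}

Write $\mpas(\alpha)$ for the best passive deletion capacity of a loss, and $\mdp(\alpha)$ for the largest $m$ at which an $(\eps/m,\delta/m)$-DP learner has excess risk $\alpha$. Our main result separates the two.

\begin{theorem}[Separation for a linear loss (Informal; see Theorems~\ref{thm:lower} and~\ref{thm:upper})]
\label{thm:informal}
Let $\delta\le\eps\le1$, and let $\eps/\alpha$ be at least a large constant times $\log(1/(\alpha\delta))$. There is a linear loss with values in $[-1,1]$, on a polytope in dimension $O(1/\alpha^2)$, such that for all $n\ge\tilde\Omega(1/\alpha^2)$,
\[
\mpas(\alpha)=\Omega\Big(\frac{\eps\alpha n}{\log(1/(\alpha\delta))}\Big)
\qquad\text{and}\qquad
\mdp(\alpha)=O\big(\sqrt{\eps}\,\alpha^{3/2}n\big).
\]
\end{theorem}

The ratio is $\tilde\Omega(\sqrt{\eps/\alpha})$, and it shrinks only by a factor $B^3$ if the DP learner is allowed risk $B\alpha$. The second bound also applies to learners certified through concentrated DP, such as that of~\cite{HC}. Our learner is itself differentially private and keeps no side information.

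Our second result limits every example of this kind. It needs neither linearity nor convexity, and it has no dependence on the dimension.

\begin{theorem}[Converses to group privacy (Informal; see Theorems~\ref{thm:poly}, \ref{thm:sqrt} and~\ref{thm:pure})]
Suppose that a loss with values in $[-1,1]$ admits passive $(\eps,\delta)$-unlearning of $m$ records at risk $\alpha$, with $\delta$ small. Then risk $O(\alpha)$ is achievable, from the same number of samples, under each of the following guarantees:
\begin{enumerate}
\item $(O(k\eps/m),O(k\delta/m))$-DP with $k=\lceil(\eps/\alpha)^2\rceil$, provided $m\ge\log_2(1/\delta)$;
\item $(0,O(\eps/\sqrt m))$-DP;
\item $(O(\eps/m),0)$-DP, provided $\delta=0$.
\end{enumerate}
\end{theorem}

By the first item, the recipe of~\cite{HC} is optimal up to constants for \emph{every} bounded loss when $\eps=O(\alpha)$. By Theorem~\ref{thm:informal}, this fails once $\eps/\alpha$ exceeds a polylogarithm. The second item is tight up to one logarithm, because our example can force record-level parameters $\eps_1+\delta_1=\tilde\Omega(\eps/\sqrt m)$.

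\subsection{Related work}

The closest work is~\cite{HC}, which sharpened the DP-based bounds of~\cite{SAKS}. Later work has mostly given the unlearning algorithm more resources. Regehr, Kamath, and Lowy~\cite{RKL} determine the optimal risk for smooth strongly convex losses, up to the condition number, when the whole dataset may be stored. Heinzler, Malihi, and Sanyal~\cite{HMS} calibrate noise to the retained data, again with full side information. Radi\'c, Singhal, and Sanyal~\cite{RSS} study what must be memorized when only the model and the deleted records are available.

Group privacy is tight as a statement about arbitrary mechanisms with a given record-level guarantee~\cite{DRS}, but particular mechanisms do better. Local protocols lose only about $\sqrt m$ on groups of size $m$~\cite{BNS18}, and subsampled mechanisms admit refined bounds~\cite{SSKG}. A $\sqrt m$ saving is also known for user-level privacy~\cite{GKKMMZ}, where the groups are fixed in advance. These results do not exhibit a loss on which protecting all groups of size $m$ is cheaper than the \emph{best} $(\eps/m,\delta/m)$-DP learner. We know of no earlier polynomial separation of this kind for distribution-free risk minimization.

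Several ingredients come from elsewhere. We sample from a random codebook in proportion to a likelihood, as in channel synthesis~\cite{Cuff} and the compression of local randomizers~\cite{SCBKT}. We use the list-decodability of random codes~\cite{Elias}. We run the exponential mechanism~\cite{MT} on a short data-dependent list, following~\cite{BNS13,CHS}. Theorem~\ref{thm:poly} combines the replication idea of~\cite{HC} with subsampling. Theorem~\ref{thm:sqrt} is inspired by H\"older extension and retraction arguments in Hilbert space~\cite{Minty,BL}. Theorem~\ref{thm:pure} adapts the extension argument of~\cite{BCSZ}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:main} states the results and outlines the construction, and Section~\ref{sec:disc} lists what remains open. The proofs are in the appendices.

\section{Preliminaries}
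\label{sec:prelim}

Throughout, $\|\cdot\|$ is the Euclidean norm and $t_\pm=\max(\pm t,0)$. The record space $\cX$ is finite. This avoids questions of measurability, and none of our general bounds depends on $|\cX|$.

\subsection{Differential Privacy}

We write $P\approx_{\eps,\delta}Q$ if $P(W)\le e^\eps Q(W)+\delta$ and $Q(W)\le e^\eps P(W)+\delta$ for all events $W$. This relation is preserved by post-processing and by mixtures, and its parameters add under products. It implies $d_{\mathrm{TV}}(P,Q)\le\eps+\delta$, and
\begin{equation}
\label{eq:transfer}
\E_Pg\le e^\eps\,\E_Qg+b\delta\qquad\text{whenever }0\le g\le b .
\end{equation}

\begin{definition}[Differential privacy]
An algorithm $M$ on $\cX^n$ is \emph{$(\eps,\delta)$-DP for edit distance $m$} if $M(S)\approx_{\eps,\delta}M(S')$ whenever the Hamming distance $d_H(S,S')$ is at most $m$. When $m=1$ we call it \emph{$(\eps,\delta)$-DP}.
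\end{definition}

\begin{proposition}[Subsampling~\cite{BBG}]
\label{prop:sub}
Let $M$ be $(\eps,\delta)$-DP on $\cX^N$, with $N\le n$. Running $M$ on $N$ of $n$ records, sampled uniformly without replacement, is $(\frac Nn(e^\eps-1),\frac Nn\delta)$-DP.
\end{proposition}

\subsection{Learning}

Fix a loss $f\colon\cW\times\cX\to[-1,1]$ and a sample size $n$. For a distribution $\cD$ on $\cX$, let $F(w)=\E_{x\sim\cD}f(w,x)$ and $F^*=\inf_wF(w)$. Let $F_S$ be the average loss on a dataset $S$. A learner $A$ \emph{has risk $\alpha$} if $\E F(A(S))-F^*\le\alpha$ for every $\cD$, where $S\sim\cD^n$.

\subsection{Unlearning}

We specialize the definition of~\cite{SAKS} to the unlearning algorithm that returns the model it was given. This is the algorithm used in~\cite{HC}.

\begin{definition}[Passive unlearning]
Let $m\le n$. A learner $A$, defined on datasets of size at most $n$, \emph{passively $(\eps,\delta)$-unlearns $m$ records} if $A(S)\approx_{\eps,\delta}A(S\setminus U)$ for all $S\in\cX^n$ and all $U\subseteq S$ with $|U|\le m$.
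\end{definition}

\begin{definition}[Deletion capacities]
$\mpas(\alpha)$ is the largest $m$ for which some learner of risk $\alpha$ passively $(\eps,\delta)$-unlearns $m$ records. $\mdp(\alpha)$ is the supremum of the $m>0$ for which some learner of risk $\alpha$ is $(\eps/m,\delta/m)$-DP.
\end{definition}

Two datasets at distance at most $m$ coincide once the positions where they differ are deleted. Since $1+e^\eps\le4$ for $\eps\le1$, this gives the following.

\begin{proposition}
\label{prop:edit}
If $\eps\le1$ and $A$ passively $(\eps,\delta)$-unlearns $m$ records, then $A$ is $(2\eps,4\delta)$-DP for edit distance $m$ on $\cX^n$.
\end{proposition}

\section{Main result}
\label{sec:main}

Fix $\eps\in(0,1]$, $\alpha,\delta\in(0,1/2]$ and $B\ge1$ such that
\begin{equation}
\label{eq:regime}
\frac\eps\alpha\ge C_0B^6\Lambda,\qquad\text{where }\Lambda:=\ln\frac1{\alpha\delta}
\end{equation}
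and $C_0$ is an absolute constant ($320^7$ suffices). Appendix~\ref{app:loss} constructs from these parameters a dimension $d\le2/\alpha^2$, a set $\cX\subseteq\R^d$ of $d$ vectors of norm $\sqrt2$, and a polytope $\cW\subseteq\R^d$. The first two theorems concern the loss $f(w,x)=-\ip wx$ on $\cW\times\cX$, which takes values in $[-1,1]$. Rescaling $\cW$ and the target risk together puts $\cW$ inside the unit ball and changes neither capacity.

\begin{theorem}[Deletion capacity of passive unlearning, Lower Bound]
\label{thm:lower}
For every $n\ge256\Lambda/\alpha^2$,
\[
\mpas(\alpha)\ge\Big\lfloor\frac{\eps\alpha n}{10^4\Lambda}\Big\rfloor .
\]
\end{theorem}

\begin{theorem}[Deletion capacity via record-level DP, Upper Bound]
\label{thm:upper}
There is an absolute constant $c>0$ such that, for every $n$, every $(\eps_1,\delta_1)$-DP learner of risk $B\alpha$ satisfies
\[
\eps_1+\delta_1\ge\frac{c\sqrt\eps}{B^3\alpha^{3/2}n}.
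\]
In particular, if $\delta\le\eps$ then $\mdp(B\alpha)=O(B^3\sqrt\eps\,\alpha^{3/2}n)$.
\end{theorem}

The learner of~\cite{HC} satisfies $\rho$-zero-concentrated DP~\cite{BS} with $\rho=O(\eps^2/m^2)$. By Pinsker's inequality any such learner is $(0,O(\eps/m))$-DP, so the same limit on $m$ applies to it.

\paragraph{Outline of the construction.}
A record consists of one of $D$ cells and a sign. If every cell has mass about $1/D$, the entries of the signed histogram can be clipped at $1/D$. Deleting $m$ records then moves the histogram by $O(\sqrt{m/(nD)})$ in Euclidean norm, which is much less than $m/n$ for large groups. A learner can use this to release a sign vector that is \emph{weakly} correlated with the histogram.

There are two obstacles to making this a distribution-free separation. First, the learner must compete with the best model, so weak correlation has to be nearly optimal. We therefore take the models to be the words of a random code of low rate. For every histogram, fewer than $D$ codewords do noticeably better than the weak level, and approximate DP can search such a short list cheaply.

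Second, the cells may have very unequal masses, and then clipping destroys the signal. We therefore add the rows of a Hadamard matrix as models that ignore the signs. They earn nothing when the masses are equal. When the masses are far from equal, one of them beats every codeword outside the short list, and it is easy to select privately. Datasets of repeated records, on which the lower bound of~\cite{HC} rests, thus become easy instances.

\medskip
The remaining theorems hold for \emph{any} loss with values in $[-1,1]$. In each, $\eps\in(0,1]$ and $A$ is a learner of risk $\alpha$ that passively $(\eps,\delta)$-unlearns $m\ge1$ records. Condition~\eqref{eq:regime} is not assumed.

\begin{theorem}[Converse up to a polynomial in $\eps/\alpha$]
\label{thm:poly}
If $2^{-m}\le\delta\le\alpha/20$, then
\[
\mdp(6\alpha)\ge\frac{m}{49\lceil(\eps/\alpha)^2\rceil}.
\]
\end{theorem}

\begin{theorem}[Converse in total variation]
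\label{thm:sqrt}
If $\delta\le\min(\alpha,\eps^2)/100$, there is a $(0,5\eps/\sqrt m)$-DP learner of risk $23\alpha$.
\end{theorem}

To see that this is nearly tight, take any constant $B\ge23$ and $n=\lceil256\Lambda/\alpha^2\rceil$ in our example. Theorem~\ref{thm:lower} supplies a learner with $m=\Theta(\eps/\alpha)$, while Theorem~\ref{thm:upper} forces $\eps_1+\delta_1=\Omega(\eps/(\Lambda\sqrt m))$.

Finally, pure unlearning admits no separation.

\begin{theorem}[Converse for pure unlearning]
\label{thm:pure}
If $\delta=0$, there is a $(4\eps/m,0)$-DP learner of risk $e^{2\eps}\alpha$.
\end{theorem}

\section{Discussion and future work}
\label{sec:disc}

For $\eps\ge\alpha$, the largest advantage of passive unlearning over record-level DP lies between $(\eps/\alpha)^{1/2}$ and $(\eps/\alpha)^2$, up to logarithms and a constant factor in the risk. We have not determined the exponent. We also do not know whether Theorem~\ref{thm:sqrt} holds with $\eps_1=\tilde O(\eps/\sqrt m)$ and negligible $\delta_1$.

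Our polytope is the convex hull of exponentially many points, and our learner enumerates them. A computationally efficient separation would be of interest, as would one for a loss in common use.

\paragraph{A closing remark.}
The gap we exhibit comes from the choice of learner, and a sharper record-level analysis cannot remove it. On our loss every accurate learner depends noticeably on single records. For the learner we construct, those dependencies do not add up over a group. Measuring only record-level privacy can therefore understate, by a polynomial factor, how many deletions a problem allows for free.

\appendix

\section{Construction of the loss}
\label{app:loss}

\paragraph{Parameters.} Set
\[
\gamma=\frac1{320B},\qquad s=\gamma\sqrt{\frac\eps\alpha},\qquad\lambda=\frac\gamma s\le1,\qquad\xi=\frac{\alpha\delta}{1000}.
\]
Here $\gamma$ is a relative accuracy, $s$ is the weak level of correlation, $\lambda$ scales the codewords, and $\xi$ is a negligible error. Condition~\eqref{eq:regime} reads $\gamma^6\eps/\alpha\ge320\Lambda$, and $\Lambda>1$.

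Let $D$ be the power of $4$ with $40\gamma^2/\alpha\le\sqrt D<80\gamma^2/\alpha$, and let
\[
a=\gamma^2/\sqrt D\in(\alpha/80,\ \alpha/40].
\]
Direct substitution gives
\begin{gather}
\gamma^2s^2\ge320\Lambda,\qquad1280\le\frac4\gamma\le D\le\frac1{\alpha^2},\qquad\ln\frac D\xi\le10\Lambda,\label{eq:p1}\\
\frac s{\gamma\sqrt D}\le\frac\gamma2,\qquad\frac2D\le\frac{\eps\alpha}{10^4\Lambda},\qquad4\xi\le\frac a2.\label{eq:p2}
\end{gather}

Let $G$ be the grid of vectors in $[-1/D,1/D]^D$ whose entries are multiples of $D^{-2}$. With $\Pi$ the projection onto the Euclidean unit ball, define
\[
v(z)=s\,\Pi\big(\sqrt D\,z/\gamma\big),\qquad V=\{v(z):z\in G\}.
\]
Then $|V|\le(2D+1)^D$. Every $v\in V$ has $\|v\|\le s$ and, by~\eqref{eq:p2}, $\|v\|_\infty\le\gamma/2$.

\begin{lemma}[A code that is list-decodable and can be sampled stably]
\label{lem:code}
Let $K=\lfloor e^{(1+\gamma)^2s^2/2}\rfloor$. There are $y^1,\dots,y^K\in\{\pm1\}^D$ and distributions $(P_v)_{v\in V}$ on $[K]$ with the following properties.
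\begin{enumerate}
\item[(a)] For every $z\in\R^D$, fewer than $D$ indices $j$ satisfy $\ip{y^j}z>(1+2\gamma)s\|z\|$.
\item[(b)] For every $v\in V$, $\|\E_{j\sim P_v}y^j-v\|_\infty\le4\xi$.
\item[(c)] If $v,v'\in V$ and $\|v-v'\|^2\le\eps^2/(1280\Lambda)$, then $P_v\approx_{\eps/2,\,6\xi}P_{v'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the $y^j$ independently and uniformly. We show that (a) fails with probability less than $1/2$, and that the same is true of (b) and (c) together.

\emph{List decoding.} Take a $D^{-1/2}$-net of the unit sphere with at most $(3\sqrt D)^D$ points. For a net point $z'$, Hoeffding's inequality gives $\Pr[\ip{y^j}{z'}>(1+\gamma)s]\le1/K$. The probability that $D$ indices all exceed this level is at most $\binom KDK^{-D}\le(e/D)^D$. A union bound over the net gives $(3e/\sqrt D)^D<1/2$. Replacing a unit vector by its nearest net point changes each inner product by at most $1\le\gamma s$. This proves (a).

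\emph{Truncated likelihoods.} Let $\E$ denote expectation over uniform $y\in\{\pm1\}^D$, and let $\hat\E$ denote the average over $y^1,\dots,y^K$. Let $Q_v$ be the product distribution on $\{\pm1\}^D$ with mean $v$. Its density with respect to the uniform distribution is $\rho_v(y)=\prod_i(1+v_iy_i)$. Put
\[
R=e^{(1+\gamma)s^2/2},\qquad g_v=\min(\rho_v,R),\qquad Z_v=\hat\E g_v,\qquad P_v(j)=\frac{g_v(y^j)}{KZ_v}.
\]
From $\ln(1+t)\le t-t^2/2+t^3/3$ we get
\[
\ln\rho_v(y)\le\ip vy-\|v\|^2/2+\gamma s^2/6 .
\]
Under $Q_v$, Hoeffding's inequality gives $\ip vy\le\|v\|^2+\gamma s^2/4$, except with probability $e^{-\gamma^2s^2/32}\le\xi$. When this holds, $\rho_v(y)\le R$. Hence
\begin{equation}
\label{eq:trunc}
\E(\rho_v-g_v)\le Q_v(\rho_v>R)\le\xi .
\end{equation}

Now let $v,v'$ be as in (c), and write $\Delta=\|v-v'\|$. Under $Q_v$, the variable $\ln(\rho_v/\rho_{v'})$ is a sum of independent terms. The $i$th term is at most $2|v_i-v_i'|$ in absolute value. Its mean is a Kullback--Leibler divergence, so it is at most the $\chi^2$-divergence $(v_i-v_i')^2/(1-v_i'^2)\le2(v_i-v_i')^2$. The total mean is thus at most $2\Delta^2\le\eps/4$, and Hoeffding's inequality gives
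\[
Q_v\big(\rho_v>e^{\eps/2}\rho_{v'}\big)\le e^{-\eps^2/(128\Delta^2)}\le e^{-10\Lambda}\le\xi .
\]
Pointwise, $(g_v-e^{\eps/2}g_{v'})_+\le(\rho_v-e^{\eps/2}\rho_{v'})_+$, because the left side vanishes wherever $g_{v'}=R$. Therefore
\begin{equation}
\label{eq:hockey}
\E(g_v-e^{\eps/2}g_{v'})_+\le\xi .
\end{equation}

\emph{Passing to the code.} Consider the functions $g_v$, $y_ig_v$ and $(g_v-e^{\eps/2}g_{v'})_+$, for $v,v'\in V$ and $i\in[D]$. There are at most $(D+2)(2D+1)^{2D}$ of them. Each such function $g$ has $|g|\le R$ and $\E|g|\le1$, so its variance is at most $R$. By~\eqref{eq:p1},
\[
K/R\ge e^{\gamma s^2/2}/2\ge4(D/\xi)^2 .
\]
Bernstein's inequality then gives
\[
\Pr\big[|\hat\E g-\E g|>\xi\big]\le2e^{-K\xi^2/(4R)}\le2e^{-D^2}.
\]
Since $D\ge1280$, all these deviations are at most $\xi$ with probability more than $1/2$. Assume that they are.

By~\eqref{eq:trunc}, we have $1-2\xi\le Z_v\le1+\xi$ and $|Z_v\E_{j\sim P_v}y^j_i-v_i|\le2\xi$ for each $i$. This proves (b). For $J\subseteq[K]$, inequality~\eqref{eq:hockey} gives
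\[
P_v(J)\le Z_vP_v(J)+2\xi\le e^{\eps/2}Z_{v'}P_{v'}(J)+4\xi\le e^{\eps/2}P_{v'}(J)+6\xi .
\]
Exchanging $v$ and $v'$ proves (c).
\end{proof}

\paragraph{The loss.}
Fix such a code. Let $\cH\subseteq\{\pm1\}^D$ consist of the $D-1$ nonconstant rows of the Sylvester--Hadamard matrix and their negatives. In dimension $d=2D$, define
\[
\cX=\{(e_i,\pm e_i):i\in[D]\},\qquad
\cW=\operatorname{conv}\big(\{(h,0):h\in\cH\}\cup\{(0,\lambda y^j):j\in[K]\}\big),
\]
and $f(w,x)=-\ip wx\in[-1,1]$.

Let $u=(1/D,\dots,1/D)$. Every $h\in\cH$ is orthogonal to $u$. For a probability vector $p$, Parseval's identity shows that the squares of its inner products with the nonconstant rows sum to $D\|p-u\|^2$. Hence
\begin{equation}
\label{eq:parseval}
\max_{h\in\cH}\ip hp\ge\|p-u\| .
\end{equation}

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}

For a dataset $S$ of size at most $n$, write $(p,\mu)=\frac1n\sum_{x\in S}x$, with $p,\mu\in\R^D$. Note that $|\mu_i|\le p_i$. Put $\beta=(2/a)\ln(D/\xi)\le1600\Lambda/\alpha$. The learner $A$ proceeds as follows.
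\begin{enumerate}
\item Clip each entry of $\mu$ to $[-1/D,1/D]$ and round it toward zero to a multiple of $D^{-2}$. Call the result $\bar\mu\in G$. Draw $j_0\sim P_{v(\bar\mu)}$.
\item Let $\tau=\gamma(1+2\gamma)\|\mu\|$, and define the scores
\[
q(h)=\ip hp\quad(h\in\cH),\qquad q(j)=\lambda\ip{y^j}\mu\quad(j\in[K]),\qquad q(\bot)=\tau+a .
\]
The \emph{candidates} are $\bot$, all $h\in\cH$, and those $j$ with $q(j)>\tau$. Independently of $j_0$, draw a candidate $o$ with probability proportional to $e^{\beta q(o)}$.
\item Output $(h,0)$ if $o=h$, output $(0,\lambda y^j)$ if $o=j$, and output $(0,\lambda y^{j_0})$ if $o=\bot$.
\end{enumerate}
By Lemma~\ref{lem:code}(a), fewer than $D$ indices $j$ are candidates. There are therefore at most $3D$ candidates in all.

\begin{lemma}[Unlearning]
\label{lem:unlearn}
For every integer $m\le\eps\alpha n/(10^4\Lambda)$, the learner $A$ passively $(\eps,\delta)$-unlearns $m$ records.
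\end{lemma}

\begin{proof}
Let $r=m/n$, and use primes for the quantities computed from $S\setminus U$. Then $\|p-p'\|_1\le r$ and $\|\mu-\mu'\|_1\le r$.

\emph{Step 1.} We have $\|\bar\mu-\bar\mu'\|_1\le r+2/D$ and $\|\bar\mu-\bar\mu'\|_\infty\le2/D$. Since $\Pi$ is $1$-Lipschitz,
\[
\|v(\bar\mu)-v(\bar\mu')\|^2\le\frac{s^2D}{\gamma^2}\cdot\frac2D\Big(r+\frac2D\Big)
=\frac{2\eps}\alpha\Big(r+\frac2D\Big)\le\frac{\eps^2}{2500\Lambda},
\]
where we used~\eqref{eq:p2}. Lemma~\ref{lem:code}(c) gives $j_0\approx_{\eps/2,6\xi}j_0'$.

\emph{Step 2.} Every score changes by at most $r$, and so does $\tau$. Suppose that $j$ is a candidate for $S$ but not for $S\setminus U$. Then
\[
q(j)\le\tau+2r\le q(\bot)-a/2,
\]
as $r\le a/4$. Such indices have total probability at most $De^{-\beta a/2}=\xi$. The same holds with the two datasets exchanged.

So each of the two laws of $o$ is within total variation $\xi$ of its conditioning on the common candidates. The two conditioned laws have pointwise ratio at most $e^{2\beta r}\le e^{\eps/2}$. Hence $o\approx_{\eps/2,3\xi}o'$.

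The output is a fixed function of the independent pair $(j_0,o)$, and $9\xi\le\delta$. The lemma follows.
\end{proof}

\begin{lemma}[Empirical risk]
\label{lem:emp}
For every $S\in\cX^n$, we have $\E F_S(A(S))-\min_wF_S(w)\le\alpha/2$.
\end{lemma}

\begin{proof}
Call $-F_S(w)=\ip w{(p,\mu)}$ the \emph{gain} of $w$, and let $q^*$ be the largest score of a candidate. An index that is not a candidate scores less than $\bot$. Hence $q^*$ is at least the gain of every vertex of $\cW$, and so of every point of $\cW$.

The entropy of $o$ equals $\ln\sum_{o'}e^{\beta q(o')}-\beta\,\E q(o)$, where the sum is over the candidates, and it is at most $\ln(3D)$. Therefore
\begin{equation}
\label{eq:gibbs}
\E[q^*-q(o)]\le\ln(3D)/\beta\le a/2 .
\end{equation}

If $o\ne\bot$, the gain of the output is $q(o)$. It remains to bound the expected gain $g_\bot=\lambda\ip{\E y^{j_0}}\mu$ when $o=\bot$. Let $\zeta=\|p-u\|$. Clipping moves $\mu_i$ by $(|\mu_i|-1/D)_+\le|p_i-1/D|$, so
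\[
\|\mu-\bar\mu\|\le\zeta+D^{-3/2}.
\]
Also $\|\mu\|\le\|p\|\le D^{-1/2}+\zeta$.

The vector $\lambda v(\bar\mu)$ has norm at most $\gamma$. Since $\ip{\Pi(z/t)}z\ge\|z\|-t$ for all $t>0$, its inner product with $\bar\mu$ is at least $\gamma\|\bar\mu\|-a$. Using Lemma~\ref{lem:code}(b) with $\|\mu\|_1\le1$, and then~\eqref{eq:p1} and~\eqref{eq:p2}, we get
\[
g_\bot\ge\gamma\|\mu\|-a-2\gamma\|\mu-\bar\mu\|-4\xi\ge\gamma\|\mu\|-2\gamma\zeta-2a .
\]
It follows that
\begin{equation}
\label{eq:bot}
q(\bot)-g_\bot\le2\gamma^2\|\mu\|+2\gamma\zeta+3a\le5a+3\gamma\zeta .
\end{equation}

The Hadamard rows now control $\zeta$. Put $\Gamma=q^*-q(\bot)\ge0$. By~\eqref{eq:parseval},
\[
\zeta\le q^*=q(\bot)+\Gamma\le3\gamma D^{-1/2}+2\gamma\zeta+\Gamma .
\]
As $\gamma\le1/320$, this gives $3\gamma\zeta\le10a+\Gamma$. With~\eqref{eq:bot}, we obtain $q^*-g_\bot\le15a+2\Gamma$.

Thus, conditionally on any value of $o$, the expected gain is at least $q^*-15a-2(q^*-q(o))$. By~\eqref{eq:gibbs}, the expected gain is at least $q^*-16a$, and $16a\le\alpha/2$.
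\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:unlearn}, it suffices to bound the population risk of $A$. The maximum of $|F_S-F|$ over $\cW$ is attained at a vertex. The Hadamard vertices have losses in $[-1,1]$, and the code vertices have losses in $[-\lambda,\lambda]$. The maximal inequality for sub-Gaussian variables gives
\[
\E\max_{w\in\cW}|F_S(w)-F(w)|\le\frac{\sqrt{2\ln(2D)}+\lambda\sqrt{2\ln(2K)}}{\sqrt n}
\le\frac{\sqrt{6\Lambda}+1}{\sqrt n}\le4\sqrt{\frac\Lambda n}.
\]
By Lemma~\ref{lem:emp}, the risk is at most $\alpha/2+8\sqrt{\Lambda/n}\le\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} (Upper Bound)}

\begin{proof}
Let $M$ be an $(\eps_1,\delta_1)$-DP learner of risk $B\alpha$, and put $\eta=\eps_1+\delta_1$. Changing one record moves the law of its output by at most $\eta$ in total variation.

For $\sigma\in\{\pm1\}^D$, let $\cD_\sigma$ be uniform on $\{(e_i,\sigma_ie_i):i\in[D]\}$. The first block of every $w\in\cW$ is orthogonal to $u$, so the population loss is
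\[
F_\sigma(w)=-\frac1D\sum_{i=1}^D\sigma_iw_{D+i},\qquad\text{where }|w_{D+i}|\le\lambda .
\]

We first show that accuracy forces correlation with $\sigma$. We have $\sigma/D\in G$ and $v(\sigma/D)=s\sigma/\sqrt D$. Apply Lemma~\ref{lem:code}(b) to this vector $v$, and evaluate $F_\sigma$ at the point $(0,\lambda\,\E_{j\sim P_v}y^j)\in\cW$. This gives
\[
-F_\sigma^*\ge\frac\gamma{\sqrt D}-4\xi\ge\frac{3\gamma}{4\sqrt D}.
\]
Also $B\alpha<80Ba=\gamma/(4\sqrt D)$. So for uniform $\sigma$, $S\sim\cD_\sigma^n$ and $w=M(S)$,
\begin{equation}
\label{eq:corr}
\frac1D\sum_{i=1}^D\E[\sigma_iw_{D+i}]\ge\frac\gamma{2\sqrt D}.
\end{equation}

Privacy limits each term of this sum. Fix $i$ and all signs other than $\sigma_i$. Couple the samples for $\sigma_i=1$ and $\sigma_i=-1$ by using the same cells. They differ in $n/D$ records in expectation, so the two laws of $w$ are within total variation $\eta n/D$. Hence $\E[\sigma_iw_{D+i}]\le\lambda\eta n/D$. Comparing with~\eqref{eq:corr} yields
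\[
\eta\ge\frac{s\sqrt D}{2n}\ge\frac{20\gamma^3\sqrt\eps}{\alpha^{3/2}n}.
\]
This is the first claim, with $c=20/320^3$. For the second, take $\eta=(\eps+\delta)/m\le2\eps/m$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:poly}, \ref{thm:sqrt} and~\ref{thm:pure}}

By Proposition~\ref{prop:edit}, $A$ is $(2\eps,4\delta)$-DP for edit distance $m$. For $S\in\cX^n$, let $\pi_S$ be the density of $A(S)$ with respect to a common dominating measure, which exists because $\cX^n$ is finite.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $k=\lceil(\eps/\alpha)^2\rceil$. We need a $(49k\eps/m,49k\delta/m)$-DP learner of risk $6\alpha$. If $m<12k$, then $A$ is one. Otherwise let $N=\lceil6kn/m\rceil$, so that $k\le N\le7kn/m\le n$.

Define $A_1$ on $T=(x_1,\dots,x_N)$ by drawing $n$ records from $T$ with replacement and running $A$ on them. The number of draws that hit $k$ given positions is binomial with mean at most $m/6$. By a Chernoff bound, it exceeds $m$ with probability at most $2^{-m}\le\delta$. So $A_1$ is $(2\eps,5\delta)$-DP for edit distance $k$.

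The risk guarantee of $A$, applied to the uniform distribution on $T$, gives $\E F_T(A_1(T))\le\inf_wF_T(w)+\alpha$. For $T\sim\cD^N$ and $w=A_1(T)$, it follows that $\E F_T(w)\le F^*+\alpha$.

To bound the generalization error, let
\[
Y=\frac1k\sum_{i=1}^k\big(F(w)-f(w,x_i)\big)\in[-2,2].
\]
Since $A_1$ is invariant under permutations of $T$, we have $\E Y=\E[F(w)-F_T(w)]$.

Define $Y'$ by the same formula, but with $w$ computed from a copy of $T$ whose first $k$ records have been redrawn independently. Then $Y\approx_{2\eps,5\delta}Y'$. In $Y'$ the model is independent of $x_1,\dots,x_k$, so $\E Y'_+=\E Y'_-\le1/(2\sqrt k)$. Applying~\eqref{eq:transfer} to the positive and negative parts gives
\[
\E Y\le\frac{e^{2\eps}-e^{-2\eps}}{2\sqrt k}+20\delta\le\frac{4\eps}{\sqrt k}+20\delta\le5\alpha .
\]
Thus $A_1$ has risk $6\alpha$ from $N$ samples.

Finally, run $A_1$ on $N$ of the $n$ input records, sampled without replacement. The risk is unchanged. Since $e^{2\eps}-1\le7\eps$, Proposition~\ref{prop:sub} shows that this learner is $(49k\eps/m,35k\delta/m)$-DP.
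\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
We work with the unit vectors $\psi_S=\sqrt{\pi_S}$ in $L_2$. For all $t,t'\ge0$,
\[
2\cosh(\eps)\sqrt{tt'}\ge t+t'-(t-e^{2\eps}t')_+-(t'-e^{2\eps}t)_+ ,
\]
as one checks separately for $t/t'$ inside and outside $[e^{-2\eps},e^{2\eps}]$. Integrating this inequality shows that, whenever $d_H(S,S')\le m$,
\[
\ip{\psi_S}{\psi_{S'}}\ge\theta:=\frac{1-4\delta}{\cosh\eps}.
\]
Our assumptions give $\theta^2\ge1/3$ and $1-\theta^2\le\eps^2+8\delta\le1.08\,\eps^2$.

For $0\le j\le m$, let $\cK_j(S)$ be the convex hull of $\{\psi_{S'}:d_H(S,S')\le j\}$, and let $z_j(S)$ be its element of least norm. Then $\|z_j(S)\|\ge\ip{z_j(S)}{\psi_S}\ge\theta$. View
\[
\Psi_S=m^{-1/2}\big(z_0(S),\dots,z_{m-1}(S)\big)
\]
as a function of the pair $(j,w)$, so that $\|\Psi_S\|\ge\theta$. The new learner draws $(j,w)$ with density $\Psi_S^2/\|\Psi_S\|^2$ and outputs $w$.

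\emph{Privacy.} Let $d_H(S,S')=1$. Put $b_j=\|z_j(S)\|^2$ and $b_{-1}=1$, so that $1=b_0\ge\dots\ge b_m\ge\theta^2$.

For $j<m$, both $z_j(S)$ and $z_j(S')$ lie in $\cK_{j+1}(S)$. Moreover $\|z_j(S')\|^2\le b_{j-1}$, because $\cK_{j-1}(S)\subseteq\cK_j(S')$ when $j\ge1$. The least-norm element $z^*$ of a convex set satisfies $\|z-z^*\|^2\le\|z\|^2-\|z^*\|^2$ for every $z$ in the set. Comparing both points with $z_{j+1}(S)$, we get
\[
\|z_j(S)-z_j(S')\|^2\le2(b_j-b_{j+1})+2(b_{j-1}-b_{j+1}).
\]
The sum over $j<m$ telescopes, which gives $\|\Psi_S-\Psi_{S'}\|^2\le6(1-\theta^2)/m$.

Normalization is $(1/\theta)$-Lipschitz on vectors of norm at least $\theta$. Total variation is at most the $L_2$ distance between the square roots of the densities. The two output laws are therefore within total variation $\sqrt{18(1-\theta^2)/m}\le5\eps/\sqrt m$.

\emph{Risk.} By Jensen's inequality, each $z_j(S)^2$ is pointwise at most a convex combination of densities $\pi_{S'}$ with $d_H(S,S')\le m$. The output density is thus at most $3$ times such a combination. Applying~\eqref{eq:transfer} to $F-F^*\in[0,2]$ and averaging over $S$ bounds the risk by $3(e^{2\eps}\alpha+8\delta)\le23\alpha$.
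\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Outside a null set, $\pi_{S'}\le e^{2\eps\lceil d_H(S,S')/m\rceil}\pi_S$ for all $S,S'\in\cX^n$. Define
\[
\tilde\pi_S=\max_{S'\in\cX^n}e^{-2\eps\,d_H(S,S')/m}\,\pi_{S'} .
\]
Then $\pi_S\le\tilde\pi_S\le e^{2\eps}\pi_S$. Changing one record of $S$ changes $\tilde\pi_S$ pointwise by a factor of at most $e^{2\eps/m}$, and the same is true of its integral.

The learner with density $\tilde\pi_S/\int\tilde\pi_S$ is therefore $(4\eps/m,0)$-DP. Since $\int\tilde\pi_S\ge1$, this density is at most $e^{2\eps}\pi_S$, so the risk is at most $e^{2\eps}\alpha$.
\end{proof}

\end{document}
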